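# Approximate Submodular Minimization Takes Θ(log n / log log n) Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best published parallel algorithm for minimizing a submodular function $f:2^{[n]}\to[0,1]$ to constant additive error uses $\widetilde O(n^{1/3})$ rounds of polynomially many value queries. Chakrabarty, Chen and Khanna (2021) asked whether polynomially many rounds are necessary, or whether the number of rounds can be made independent of $n$. We show that neither is the case. For every fixed $\varepsilon\in(0,1/2)$, the optimal number of rounds is $\Theta(\log n/\log\log n)$. The upper bound comes from a descent method on a smoothed Lovász extension whose steps are $\log\log n$ times longer than the smoothing scale. The lower bound holds against randomized algorithms with $\exp(n^{1/3})$ queries. It applies even at error $1/2-1/\ln n$, although one round achieves error $1/2$, and it grows almost linearly with $1/\varepsilon$ down to polynomially small errors.

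## 1 Introduction

Submodular minimization underlies MAP inference, image segmentation, data selection and structured sparse estimation (Bach, 2013). When evaluations are expensive but can run simultaneously, the relevant cost is *adaptivity*: the number of sequential batches of queries (Balkanski and Singer, 2018). Exact minimization with polynomially many queries needs polynomially many rounds (Chakrabarty et al., 2021, 2022). In learning, however, one usually has a bounded objective and tolerates an additive error $\varepsilon$. For this problem the best published upper bound is $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds (Chakrabarty et al., 2023). The best published lower bound is $\widetilde\Omega(1/\varepsilon)$ (Chakrabarty et al., 2021).

For fixed $\varepsilon$, these bounds allow anything between a constant and $n^{1/3}$. Chakrabarty et al. (2021, Section 1.1) ask whether there is a lower bound polynomial in $n$, or instead an efficient algorithm whose adaptivity does not depend on $n$. We determine the dependence on $n$ up to a constant factor, and it rules out both alternatives. Our contributions are the following.

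1. **A sublogarithmic algorithm.** Error $\varepsilon$ is achievable with $\mathrm{poly}(n,1/\varepsilon)$ queries in $O(\varepsilon^{-14}\log n/\log\log n)$ rounds (Theorem 1).

2. **An accounting argument for long steps.** A long step can make a gradient coordinate overshoot by a large factor. We give an update rule under which every overshoot is either matched by a dual certificate or remains visible in the final gradient (Lemma 3). The total unmatched overshoot is then bounded independently of the number of steps.

3. **A matching lower bound.** For $n^{-1/40}\le\varepsilon\le 1/2-1/\ln n$, every algorithm with at most $\exp(n^{1/3})$ queries needs $\Omega\big(\varepsilon^{-1}\log n/\log(\varepsilon^{-1}\log n)\big)$ rounds (Theorem 2).

**Related Work.** Appendix A reviews earlier results on adaptivity and credits the techniques we use.

## 2 Preliminaries

**Submodular functions.** Write $\varphi(T\mid S)=\varphi(S\cup T)-\varphi(S)$. A set function $\varphi$ is *submodular* if each marginal $\varphi(v\mid S)$, $v\notin S$, is nonincreasing in $S$. Its *width* is $\max\varphi-\min\varphi$. A set $S$ is a *$\delta$-minimizer* if $\varphi(S)\le\min\varphi+\delta$.

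**Adaptive algorithms.** The input is a value oracle for a submodular $f:2^V\to[0,1]$, where $|V|=n$. In each round the algorithm submits a batch of sets, chosen using only the answers from earlier rounds.

**Lovász extensions.** Let $\varphi$ be submodular on $N$ with $\varphi(\emptyset)=0$. For $y\in\mathbb R^N$, order $N$ by decreasing $y$, breaking ties in a fixed way. The *greedy vector* $g(y)$ lists the marginal of each element given its predecessors. The Lovász extension is $\hat\varphi(y)=\langle g(y),y\rangle$. We use these standard facts (Edmonds, 1970; Lovász, 1983; Bach, 2013).

- $\hat\varphi$ is convex and positively homogeneous, hence subadditive, and $g(y)$ is a subgradient at $y$.
- $\sum_{v\in S}g_v(y)\le\varphi(S)$, with equality for $S=N$. Also $\hat\varphi(y+\mathbf 1)=\hat\varphi(y)+\varphi(N)$.
- For $y\ge0$, $\hat\varphi(y)=\int_0^\infty\varphi(\{y>\theta\})\,d\theta$. For $y\in[0,1]^N$, one round therefore finds a level set of value at most $\hat\varphi(y)$.

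**Covers and flows.** A *unit polymatroid* is a monotone submodular $r$ with $r(\emptyset)=0$ and $r(V)\le1$. For two of them, the *cover cost* of $S$ is
$$\operatorname{cov}(S)=r_1(S)+r_2(V\setminus S).$$
A *flow* is a vector $z\ge0$ with $\sum_{v\in T}z_v\le\min\{r_1(T),r_2(T)\}$ for all $T$.

**Notational convention.** We write $z(S)=\sum_{v\in S}z_v$, $|z|=\|z\|_1$ and $x^\pm=\max\{\pm x,0\}$. We assume $n$ exceeds an absolute constant, and set
$$\ell=\frac{\ln n}{\ln\ln n},\qquad \Delta=\tfrac15\ln\ln n,\qquad K=2e^{\Delta}.$$
Thus $(\ln n)/\Delta=5\ell$ and $K^4=O(\ell)$.

## 3 Long-Step Smoothed Descent

We first treat functions whose marginals are bounded on one side, then polymatroid covers, and finally all submodular functions.

**Loads.** Let $\xi\in\mathbb R^N$ have independent coordinates with density $\frac12e^{-|x|}$. A *run* starts at $y_0=0$ and takes $R$ steps
$$y_t=y_{t-1}+\Delta s_t,\qquad s_t\in[0,1]^N.$$
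Its output is the best level set of $\bar s=\frac1R\sum_t s_t$. The positive and negative *loads* are
$$a_t=\mathbb E\,g(y_t+\xi)^+,\qquad b_t=\mathbb E\,g(y_t+\xi)^-.$$

**Lemma 1 (Stability of loads).** *Let $\varphi$ be submodular with $\varphi(\emptyset)=0$ and width at most $\Lambda$. In every run:*

*(a) $|a_t|,|b_t|\le\Lambda$, and $(a_t-b_t)(S)\le\varphi(S)$ for all $S$.*

*(b) One step changes each coordinate of each load by a factor in $[e^{-\Delta},e^{\Delta}]$. If $s_{t,v}=1$ then $a_{t,v}\ge a_{t-1,v}$. If $s_{t,v}=0$ then $b_{t,v}\ge b_{t-1,v}$.*

*(c)* $\displaystyle\hat\varphi(\bar s)\le\frac1R\sum_{t=1}^R\langle a_t-b_t,s_t\rangle+\frac{2\Lambda(1+\ln|N|)}{R\Delta}.$

*Proof.* See Appendix B.1.

**Estimating loads.** Given $\eta>0$, average polynomially many greedy vectors in one round, and add $3\eta/2$ to the empirical loads. By Hoeffding's inequality, with high probability the resulting estimates satisfy, coordinatewise,
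$$a_t+\eta\le\alpha_t\le a_t+2\eta,\qquad b_t+\eta\le\beta_t\le b_t+2\eta.\tag{1}$$
We make polynomially many estimates in total. Lemmas 2–4 are stated on the event that all of them satisfy (1). Together with Lemma 1(b), this gives
$$\alpha_{t-1}/K\le a_t+\eta\le\alpha_t\le K\alpha_{t-1},\qquad \beta_{t-1}/K\le b_t+\eta\le\beta_t\le K\beta_{t-1}.\tag{2}$$

**Lemma 2 (One-sided budgets).** *Let $\varphi$ be submodular on at most $2n$ elements, and let $D\ge0$ be a known vector. Suppose that for each $v$ we know either that all its marginals are at least $-D_v$, or that all are at most $D_v$. Let $\Lambda\ge1$ bound both $|D|$ and the width. For $\delta\in(0,1)$, a $\delta$-minimizer can be found in $O((\Lambda/\delta)^2\ell)$ rounds.*

*Proof.* See Appendix B.2.

**Two-sided loads.** For a cover problem, neither load of an element has a small budget known in advance. Let $a_t$ be the positive load of $r_1$. Let $b_t$ be the negative load of $S\mapsto r_2(V\setminus S)-r_2(V)$. Each element runs the following rule, with two counters $A,B$ that start at zero. We omit the subscript $v$.

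> **Algorithm 1: step $t$ for one element**
>
> 1. If $A\le B$:
>    - If $\alpha_{t-1}\le\max\{B/K,\ K^2\beta_{t-1}\}$, set $s_t=1$. After the step, add $\alpha_t$ to $A$.
>    - Otherwise set $s_t=0$. This step is *forced*.
> 2. If $A>B$:
>    - If $\beta_{t-1}\le\max\{A/K,\ K^2\alpha_{t-1}\}$, set $s_t=0$. After the step, add $\beta_t$ to $B$.
>    - Otherwise set $s_t=1$. This step is *forced*.

**Lemma 3 (A factor-three cover).** *For unit polymatroids $r_1,r_2$ and $\delta\in(0,1)$, a run of Algorithm 1 with $O(\ell/\delta)$ rounds yields a set $S$ and a flow $z$ with $\operatorname{cov}(S)\le3|z|+\delta$.*

*Proof.* See Appendix B.3.

**Interpretation.** The counters record how much an element has cost on each side of the cover. When they are comparable, the element carries enough flow to pay for both. When one is much larger, the rule keeps a current load of the element within a factor $O(K^4)$ of that counter. Current loads sum to at most two, so all unmatched costs total $O(K^4)$. The number of rounds is then governed by $K^4+\log n/\log K$.

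### 3.1 Additive Guarantees

We remove the factor three by adding the flows from Lemma 3 to a budget vector. After each addition, Lemma 2 solves a relaxation in which an element may stay uncovered by paying its budget.

**Lemma 4 (Near-optimal covers).** *For unit polymatroids and $\delta\in(0,1)$, a $\delta$-minimizer of $\operatorname{cov}$ can be found in $O(\delta^{-12}\ell)$ rounds.*

*Proof.* See Appendix B.4.

To handle a general function, we smooth its Lovász extension by lifting a random half of the elements by a random integer. The search for a descent step then becomes a cover problem, up to a small error.

**Theorem 1 (Upper bound).** *There is a randomized algorithm that, given a submodular $f:2^V\to[0,1]$ and $\varepsilon\in(0,1)$, returns an $\varepsilon$-minimizer with probability at least $1-1/n$. It makes $\mathrm{poly}(n,1/\varepsilon)$ queries in $O(\varepsilon^{-14}\log n/\log\log n)$ rounds.*

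*Proof.* See Appendix B.5.

## 4 Lower Bound

The hard functions contain hidden sets with geometrically decreasing weights. Small queries cannot detect the later sets, and large queries are saturated by the first unknown set. Each round therefore reveals only one set. Chaining $\Theta(1/\varepsilon)$ such gadgets gives the dependence on $\varepsilon$.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large and $n^{-1/40}\le\varepsilon\le1/2-1/\ln n$. Suppose a randomized algorithm makes at most $\exp(n^{1/3})$ queries and returns an $\varepsilon$-minimizer of every submodular $f:2^V\to[0,1]$ with probability at least $2/3$. Then its number of rounds is at least*
$$\frac c\varepsilon\cdot\frac{\ln n}{\ln(\varepsilon^{-1}\ln n)}.$$

*Proof.* See Appendix C.

**Corollary 1.** *For every fixed $\varepsilon\in(0,1/2)$, the adaptivity of finding an $\varepsilon$-minimizer with polynomially many queries is $\Theta(\log n/\log\log n)$. For $\varepsilon\ge1/2$, one round suffices.*

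*Proof.* The first claim combines Theorems 1 and 2. For a minimizer $S^\star$, submodularity gives $f(\emptyset)+f(V)\le f(S^\star)+f(V\setminus S^\star)\le f(S^\star)+1$. So the better of $\emptyset$ and $V$ is a $1/2$-minimizer. ∎

**Conclusion.** At every fixed nontrivial accuracy, submodular minimization has adaptivity $\Theta(\log n/\log\log n)$. Dimension-free adaptivity is impossible, and the polynomial lower bounds for exact minimization do not extend to constant error.

**Limitations.** Our bounds match in $n$ but not in $\varepsilon$, and we have not optimized the exponent 14. The algorithm is randomized and makes a large polynomial number of queries.

# Appendix

## A Related Work

**Exact parallel minimization.** Balkanski and Singer (2020) proved that exact minimization needs $\Omega(\log n/\log\log n)$ rounds. Their integer-valued instances have exponentially large range, and the result gives no bound at constant additive error. Chakrabarty et al. (2021) raised the exact lower bound to $\widetilde\Omega(n^{1/3})$, and Chakrabarty et al. (2022) to $\Omega(n/\log n)$. Graur et al. (2023) obtain low depth when the minimizer is promised to be sparse.

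**Approximate parallel minimization.** Balkanski and Singer (2017) ruled out nontrivial error for nonadaptive algorithms. Theorem 2 extends this to $\Omega(\log n/\log\log n)$ rounds. The algorithm of Chakrabarty et al. (2023) treats the Lovász extension as a general $\ell_\infty$-Lipschitz convex function. That class requires $\widetilde\Omega(n^{1/3})$ rounds (Nemirovski, 1994), so a polynomial improvement must use more structure. Lemma 1(b) supplies it here.

**Maximization.** Unconstrained submodular maximization admits a $(1/2-\varepsilon)$-approximation with adaptivity independent of $n$ (Chen et al., 2019). Under a cardinality constraint, Balkanski and Singer (2018) proved an $\Omega(\log n/\log\log n)$ lower bound by hiding layers at separated scales. We follow their approach of revealing one layer per round. Our nested truncations in Appendix C.3 adapt the suffix-sum idea of Chakrabarty et al. (2021).

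**Distributed covering.** Bar-Yehuda et al. (2017) obtained a sublogarithmic algorithm for distributed vertex cover by trading large multiplicative steps against a bounded number of slow ones. It matches a lower bound of Kuhn et al. (2016). Our choice of $K$ makes the same tradeoff, in a setting with no explicit graph whose vertices can be charged.

**Optimization tools.** We use randomized smoothing (Duchi et al., 2012) and online gradient descent (Zinkevich, 2003). Improving a constant-factor oracle by repeated calls is familiar from matching (Ahn and Guha, 2013). The uncrossing in Lemma 4 is standard in parametric submodular minimization (Fujishige, 2005). The outer update in Theorem 1 is an approximate form of discrete steepest descent (Murota, 2003).

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 1

**(a)** Let $g$ be a greedy vector and $P=\{v:g_v>0\}$. Then $|g^+|=g(P)\le\varphi(P)\le\Lambda$ and $|g^-|=g(P)-\varphi(N)\le\varphi(P)-\varphi(N)\le\Lambda$. Take expectations here and in $g(S)\le\varphi(S)$.

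**(b)** By submodularity, $g_v(y)$ is a nondecreasing function of the differences $y_v-y_u$, $u\ne v$. Step $t$ changes these differences by $\Delta(s_{t,v}-s_{t,u})$. The changes are nonnegative if $s_{t,v}=1$ and nonpositive if $s_{t,v}=0$, which proves the two monotonicity claims.

In general the changes lie in $[-\Delta,\Delta]$, so
$$g_v(y_{t-1}+\xi-\Delta\mathbf 1_v)\le g_v(y_t+\xi)\le g_v(y_{t-1}+\xi+\Delta\mathbf 1_v).$$
Shifting the single coordinate $\xi_v$ by $\pm\Delta$ changes the density of $\xi$ by a factor in $[e^{-\Delta},e^\Delta]$. The expectation of any nonnegative function changes by a factor in the same interval. Apply this to $g_v^+$ and $g_v^-$.

**(c)** The function $\Phi(y)=\mathbb E\,\hat\varphi(y+\xi)$ is convex, with subgradient $a_t-b_t$ at $y_t$. Hence
$$\Phi(y_t)-\Phi(y_{t-1})\le\Delta\langle a_t-b_t,s_t\rangle.$$
Jensen's inequality gives $\Phi(y_R)\ge\hat\varphi(y_R)=R\Delta\,\hat\varphi(\bar s)$. Also $\Phi(0)\le2\Lambda\,\mathbb E\|\xi\|_\infty\le2\Lambda(1+\ln|N|)$. Sum over $t$ and divide by $R\Delta$. ∎

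### B.2 Proof of Lemma 2

Subtract $\varphi(\emptyset)$. Set $\eta=\delta/(8n)$, $D'_v=D_v+2\eta$ and $\gamma_t=\alpha_t-\beta_t$. Then $|D'|\le2\Lambda$, and $\gamma_t$ is within $\eta$ of $a_t-b_t$ in each coordinate.

Consider an element whose marginals are at least $-D_v$. It always has $\beta_{t,v}\le D'_v$. Choose $s_{t,v}$ as follows.

- If $\alpha_{t-1,v}\ge KD'_v$, set $s_{t,v}=0$. By (2), $\gamma_{t,v}\ge0$, so this step has nonpositive regret against every point of $[0,1]$.
- Otherwise (2) gives $|\gamma_{t,v}|\le K^2D'_v$. On these steps, use projected online gradient descent on $[0,1]$ with losses $s\mapsto\gamma_{t,v}s$.

Over at most $R$ linear losses with slopes bounded by $G$, online gradient descent with step size $1/(G\sqrt R)$ has regret at most $G\sqrt R$ (Zinkevich, 2003). So the regret of $v$ is at most $K^2D'_v\sqrt R$. Elements whose marginals are at most $D_v$ are treated symmetrically, with $s_{t,v}=1$ whenever $\beta_{t-1,v}\ge KD'_v$.

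For a minimizer $S^\star$, summing the regrets gives $\sum_t\langle\gamma_t,s_t-\mathbf 1_{S^\star}\rangle\le2\Lambda K^2\sqrt R$. By Lemma 1(a) and (c),
$$\hat\varphi(\bar s)\le\varphi(S^\star)+\frac{2\Lambda K^2}{\sqrt R}+\frac\delta4+O\!\left(\frac{\Lambda\ell}{R}\right).$$
Since $K^4=O(\ell)$, some $R=O((\Lambda/\delta)^2\ell)$ makes the error at most $\delta$. ∎

### B.3 Proof of Lemma 3

Let $\varphi_2(S)=r_2(V\setminus S)-r_2(V)$ and $\eta=\delta/(12n)$. The greedy vectors of $r_1$ are nonnegative. Those of $\varphi_2$ are nonpositive and sum to $-r_2(V)$. Lemma 1(a) therefore gives, for all $T$,
$$a_t(T)\le r_1(T),\qquad b_t(T)=r_2(V)-b_t(V\setminus T)\le r_2(V)+\varphi_2(V\setminus T)=r_2(T).\tag{3}$$
Let $S$ be the level set of $\bar s$ with least cover cost. Add Lemma 1(c) for $r_1$ and for $\varphi_2$, and use $|b_t|=r_2(V)$ and (1). This yields
$$\operatorname{cov}(S)\le\frac1R\sum_v\sum_{t=1}^R\big[\alpha_{t,v}s_{t,v}+\beta_{t,v}(1-s_{t,v})\big]+O(\ell/R).\tag{4}$$
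Call the bracket the *cost* of $v$ at step $t$. Fix $v$ and omit its subscript.

**The invariant.** We claim that after every step $t$,
$$B>2A\ \Rightarrow\ B\le2K^4(a_t+\eta),\qquad A>2B\ \Rightarrow\ A\le2K^4(b_t+\eta).\tag{5}$$
This holds initially. Suppose $A\le B$ before step $t$. The other case is symmetric.

If the step is forced, the counters are unchanged and the second implication is vacuous. By (2), $a_t+\eta\ge\alpha_{t-1}/K>B/K^2$, which gives the first.

If the step is not forced, then $s_t=1$ and $A$ becomes $A'=A+\alpha_t$. We check the two implications.

- Suppose $B>2A'$. Then $B>2A$, and $a_t\ge a_{t-1}$ by Lemma 1(b). The first implication follows from the previous step.
- Suppose $A'>2B$. Then $\alpha_t>B\ge A$, so $A'<2\alpha_t$ and $\alpha_{t-1}\ge\alpha_t/K>B/K$. Since the step is not forced, $\alpha_{t-1}\le K^2\beta_{t-1}$. By (2), $\alpha_t\le K^3\beta_{t-1}\le K^4(b_t+\eta)$. This gives the second implication.

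**Forced steps.** A forced step with $s_t=0$ costs $\beta_t\le K\beta_{t-1}<\alpha_{t-1}/K\le\alpha_t$. By symmetry, every forced step costs $\min\{\alpha_t,\beta_t\}$. Let $C$ be the total cost of the forced steps. Then $\sum_t\alpha_t\ge A+C$ and $\sum_t\beta_t\ge B+C$.

**Total cost.** By (5), the total cost of $v$ satisfies
$$A+B+C\le3\min\Big\{\sum_t\alpha_t,\ \sum_t\beta_t\Big\}+2K^4(a_R+b_R+\eta).$$
Define
$$z_v=\Big(\frac1R\min\Big\{\sum_t\alpha_{t,v},\ \sum_t\beta_{t,v}\Big\}-2\eta\Big)^+.$$
By (1), $z$ is dominated by the average of the $a_t$ and by the average of the $b_t$. By (3), it is a flow. Summing the costs over $v$ in (4) gives
$$\operatorname{cov}(S)\le3|z|+6n\eta+\frac{2K^4(2+n\eta)}R+O(\ell/R).$$
This is at most $3|z|+\delta$ for some $R=O(\ell/\delta)$. ∎

### B.4 Proof of Lemma 4

Set $L=\lceil9/\delta\rceil$, $\kappa=L^{-2}$ and $\tau=\kappa/(4L)$. We maintain a budget vector $D\ge0$, initially zero. For $0\le j\le L+1$ and $P,Q\subseteq V$, define
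$$\psi_j(P,Q)=(1+j\kappa)r_1(P)+(1-j\kappa)r_2(Q)+D\big(V\setminus(P\cup Q)\big),$$
and let $\mu_j=\min\psi_j$. Evaluating at $(\emptyset,V)$ and at an optimal cover shows that
$$0\le\mu_j\le1,\qquad \mu_j\le\min\operatorname{cov}+j\kappa.\tag{6}$$

View $\psi_j$ as a function of $(P,V\setminus Q)$, a subset of two copies of $V$. It is submodular, since its last term is a directed cut function. Marginals in the first copy are at least $-D_v$, and those in the second are at most $D_v$. So Lemma 2 applies with $\Lambda=O(1+|D|)$.

Repeat the following steps.

1. In parallel, compute a $\tau$-minimizer $(P_j,Q_j)$ of every $\psi_j$.
2. Choose $j\in\{1,\dots,L\}$ with $r_2(Q_{j+1})-r_2(Q_{j-1})\le2/L$. One exists because these $L$ differences sum to at most 2.
3. Apply Lemma 3 with accuracy $1/L$ to $r_1(\cdot\mid P_{j-1})$ and $r_2(\cdot\mid Q_{j+1})$. Let $(S,z)$ be the result.
4. If $|z|\le1/L$, return $S$. Otherwise replace $D$ by $D+\kappa z/2$.

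**Correctness.** On returning, monotonicity and steps 2–4 give
$$\operatorname{cov}(S)\le r_1(P_{j-1})+r_2(Q_{j+1})+\frac4L\le r_1(P_{j-1})+r_2(Q_{j-1})+\frac6L.$$
Since $(j-1)\kappa\le1/L$, this is at most $\psi_{j-1}(P_{j-1},Q_{j-1})+7/L$. By (6), that is at most $\min\operatorname{cov}+\tau+8/L\le\min\operatorname{cov}+\delta$.

**Progress.** The lattice operations for which each $\psi_i$ is submodular are
$$(P,Q)\vee(P',Q')=(P\cup P',\,Q\cap Q'),\qquad (P,Q)\wedge(P',Q')=(P\cap P',\,Q\cup Q').$$
Take any $x=(P,Q)$, and let $x^-=(P_{j-1},Q_{j-1})$. Using $\psi_j-\psi_{j-1}=\kappa(r_1-r_2)$ and the monotonicity of $r_2$,
$$\begin{aligned}\psi_j(x)-\mu_j&\ge\psi_j(x)-\psi_j(x\wedge x^-)\ \ge\ \psi_j(x\vee x^-)-\psi_j(x^-)\\&\ge\psi_{j-1}(x\vee x^-)-\psi_{j-1}(x^-)+\kappa\,r_1(P\mid P_{j-1})\ \ge\ \kappa z(P)-\tau.\end{aligned}$$
Similarly, with $x^+=(P_{j+1},Q_{j+1})$,
$$\begin{aligned}\psi_j(x)-\mu_j&\ge\psi_j(x)-\psi_j(x\vee x^+)\ \ge\ \psi_j(x\wedge x^+)-\psi_j(x^+)\\&\ge\psi_{j+1}(x\wedge x^+)-\psi_{j+1}(x^+)+\kappa\,r_2(Q\mid Q_{j+1})\ \ge\ \kappa z(Q)-\tau.\end{aligned}$$
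Average the two bounds and add $\frac\kappa2z(V\setminus(P\cup Q))$. After the update, every value of $\psi_j$ is at least
$$\mu_j+\kappa|z|/2-\tau\ \ge\ \mu_j+\kappa|z|/4.$$
No other $\mu_i$ decreases.

**Number of rounds.** Each update increases $\sum_{i=1}^L\mu_i\in[0,L]$ by at least $\kappa|z|/4\ge1/(4L^3)$, and increases $|D|$ by $\kappa|z|/2$. So there are at most $4L^4$ updates, and $|D|\le2L$ throughout. Each iteration takes $O((L/\tau)^2\ell)=O(L^8\ell)$ rounds, for a total of $O(L^{12}\ell)$. ∎

### B.5 Proof of Theorem 1

Subtract $f(\emptyset)$, so that $f(\emptyset)=0$ and the width is at most 1. Set $W=\lceil6/\varepsilon\rceil$ and $T=W^2$. Sample $m=\lceil n^3\ln(T+1)\rceil$ independent uniform subsets of $V$.

Below, $\operatorname{avg}$ averages over the sampled sets $Z$ and over $w\in\{1,\dots,W\}$. For $X\in\{0,\dots,T\}^V$, write $Y=X+w\mathbf 1_Z$ and
$$F(X)=\operatorname{avg}\hat f(Y).$$

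**A surrogate for one step.** Define
$$h_Y(S)=\hat f(Y+\mathbf 1_S)-\hat f(Y)=\sum_{\theta=0}^\infty f\big(S\cap\{Y=\theta\}\ \big|\ \{Y>\theta\}\big).\tag{7}$$
This function is submodular. It satisfies $h_Y(\emptyset)=0$, $h_Y(V)=f(V)$ and, by subadditivity, $h_Y(S)\le f(S)$. Put
$$\Gamma_1(S)=\operatorname{avg}h_Y(S\cap Z),\qquad\Gamma_2(S)=\operatorname{avg}h_Y(S\setminus Z),\qquad\Gamma=\Gamma_1+\Gamma_2.$$

By submodularity, $h_Y(S\cap Z)+h_Y(S\setminus Z)-h_Y(S)$ is nonnegative and nondecreasing in $S$. At $S=V$ it equals
$$\hat f(Y+\mathbf 1_Z)+\hat f(Y-\mathbf 1_Z)-2\hat f(Y).$$
This is a second difference in $w$. Its sum over $w=1,\dots,W$ telescopes, and by subadditivity is at most
$$\hat f(\mathbf 1_Z)+\hat f(-\mathbf 1_Z)=f(Z)+f(V\setminus Z)-f(V)\le2.$$
Consequently, for all $S$,
$$F(X+\mathbf 1_S)-F(X)\ \le\ \Gamma(S)\ \le\ f(S)+2/W.\tag{8}$$

**Bounding the marginals.** Define
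$$c_v=f\big(v\ \big|\ \{u\ne v:Y_u>X_v\}\big),\qquad D_v=\operatorname{avg}|c_v|.$$
By (7), every marginal of $v$ in $h_Y$ is a marginal of $f$ given a set between $\{Y>Y_v\}$ and $\{Y\ge Y_v\}\setminus\{v\}$. The same is true of the greedy coordinate $g_v(Y)$ of $f$.

If $v\in Z$, then $Y_v>X_v$, so all these marginals are at least $c_v$. If $v\notin Z$, then $Y_v=X_v$, so all are at most $c_v$. Thus the marginals of $v$ in $\Gamma_1$ are at least $-D_v$, and those in $\Gamma_2$ are at most $D_v$.

For fixed $X,w$ and uniform $Z$, the value $c_v$ is independent of whether $v\in Z$. Hence
$$\mathbb E|c_v|=2\,\mathbb E[c_v^+\mathbf 1_{v\in Z}]+2\,\mathbb E[c_v^-\mathbf 1_{v\notin Z}]\le2\,\mathbb E|g_v(Y)|.$$
Since $|g(Y)|\le2$, we get $\mathbb E|D|\le4$. For fixed $X$, the quantity $|D|$ is an average of $m$ independent variables in $[0,n]$. By Hoeffding's inequality and a union bound, $|D|\le5$ for all $X$ simultaneously, except with probability $(T+1)^ne^{-2m/n^2}\le1/(2n)$.

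**The surrogate is a cover problem.** Set
$$r_1(S)=\Gamma_1(S)+D(S),\qquad r_2(S)=\Gamma_2(V\setminus S)-\Gamma_2(V)+D(S).$$
Both functions are monotone, submodular and zero at $\emptyset$. We have $h_Y(Z)\le f(Z)\le1$ and
$$-h_Y(V\setminus Z)\le h_Y(Z)-h_Y(V)\le f(Z)-f(V)\le1.$$
So $r_1/6$ and $r_2/6$ are unit polymatroids. Moreover, $r_1(S)+r_2(V\setminus S)$ differs from $\Gamma(S)$ by a constant.

Each value of $r_1$ or $r_2$ takes polynomially many nonadaptive queries to $f$. Lemma 4 with $\delta=\varepsilon/18$ therefore finds an $\varepsilon/3$-minimizer of $\Gamma$ in $O(\varepsilon^{-12}\ell)$ rounds.

**The outer loop.** Start at $X=0$. Find such a set $S$, replace $X$ by $X+\mathbf 1_S$, and repeat for $T$ steps in total. By (8), each step increases $F$ by at most $\min f+2\varepsilon/3$.

We have $F(0)\le W$. Subadditivity gives $\hat f(X)\le F(X)+W$. At the end, therefore,
$$\hat f(X/T)\le\min f+\frac{2\varepsilon}3+\frac{2W}T\le\min f+\varepsilon.$$
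Return the best level set of $X/T$.

The total number of rounds is $O(T\varepsilon^{-12}\ell)=O(\varepsilon^{-14}\ell)$. We use enough samples that all estimates satisfy (1) except with probability $1/(2n)$, and abort if a loop exceeds its stated bound. The number of queries is $\mathrm{poly}(n,1/\varepsilon)$. ∎

## C Proof of the Lower Bound (Theorem 2)

Fix the algorithm's coins, and treat its output as a query in one additional round. We construct a random pair of functions $f,f'$ such that $\min f$ is much smaller than $\min f'$.

We run the algorithm against *substitute answers*, which depend on one more hidden set in each round, and stop it if it exceeds its query budget. We show that, with probability $1-o(1)$, every substitute answer equals both $f$ and $f'$. On that event the simulated run is the true run on $f$, and its output has value at least $\min f'$. Averaging over the coins then gives the bound for randomized algorithms.

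### C.1 A masking gadget

For $p\in(0,1/2]$, define
$$\rho=2/p^2,\qquad c_j=\sqrt n\,\rho^j,\qquad w_j=p/c_j,\qquad J=\Big\lfloor\frac{\ln n}{2\ln\rho}\Big\rfloor-1.$$
Then $c_{J+1}\le n$, and
$$w_jc_j=p,\qquad w_j\cdot pc_{j+1}/2=1,\qquad w_0\ge w_J\ge\frac2{pn}.\tag{9}$$
For sets $H_1,\dots,H_J\subseteq V$, let
$$M(S)=\sum_{j=1}^Jm_j(S),\qquad m_j(S)=w_j\big(|S\cap H_j|+\min\{|S\setminus H_j|,\ c_j\}\big).$$
These functions are monotone and submodular. Both properties are preserved by sums and by taking the minimum with a constant. If $S$ avoids every $H_j$, then $M(S)\le Jp$.

Call a set *$p$-random* if it contains each element independently with probability $p$.

**Auxiliary Lemma 1.** *Fix $S$ and $1\le j<J$, and let $H_j$ be $p$-random. Except with probability $e^{-\sqrt n/4}$, the following holds for all $x\ge0$ and all choices of the other sets:*
$$\min\{1,\ x+M(S)\}=\min\Big\{1,\ x+\sum_{i\le j}m_i(S)+\sum_{i>j}w_i|S|\Big\}.\tag{10}$$

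*Proof.* If $|S|\le c_{j+1}$, then $m_i(S)=w_i|S|$ for all $i>j$. Otherwise, Chernoff's bound gives $|S\cap H_j|\ge pc_{j+1}/2$ except with probability $e^{-pc_{j+1}/8}\le e^{-\sqrt n/4}$. In that case $m_j(S)\ge1$ by (9), so both sides equal 1. ∎

### C.2 The case $1/18<\varepsilon\le1/2-1/\ln n$

Take $p=1/\ln^2n$, so that $J=\Theta(\ell)$. Let $H_1,\dots,H_{J-1}$ be independent and $p$-random. Consider
$$S\mapsto\min\{1,M(S)\}-|S|/n.$$
Call this function $f$ when $H_J=\emptyset$, and $f'$ when $H_J=V$.

By (9), $f'\ge0$. With probability $1-o(1)$, every random $H_j$ has size at most $2pn$. The complement of their union then has $f$-value at most $-1+3Jp$.

In round $j\le J-1$, use the right side of (10), with $x=0$, in place of $\min\{1,M(S)\}$. This answer depends only on $H_1,\dots,H_j$. The queries of round $j$ are therefore independent of $H_j$. By Auxiliary Lemma 1 and a union bound, all substitute answers equal both $f$ and $f'$ with probability $1-o(1)$.

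So an algorithm with at most $J-2$ rounds has error at least $1-3Jp$ on $f$, with probability $1-o(1)$. On the $[0,1]$-valued function $(1+f)/2$, its error is at least $1/2-3Jp/2>1/2-1/\ln n$.

### C.3 The case $n^{-1/40}\le\varepsilon\le1/18$

Let $E=2h$ be the largest even integer with $6(E+1)\le1/\varepsilon$, and take $p=(E\ln n)^{-2}$. For large $n$,
$$\rho\le n^{1/8},\qquad J\ge3,\qquad E^2Jp=o(1).$$

**Construction.** Assign each element independently and uniformly to one of the blocks $V_1,\dots,V_E$. Put $V_0=V_{E+1}=\emptyset$. For $0\le e\le E$, let $M_e$ be a masking gadget with
$$H_{e,1}=V_1\cup\dots\cup V_e,\qquad H_{e,J}=V_{e+1},$$
and with $H_{e,2},\dots,H_{e,J-1}$ $p$-random and independent of everything else. Define
$$\gamma_e(S)=\min\{1,\ w_0|S\cap V_e|+M_e(S)\}.$$
With $C_k=k(1-pk)$ and $G_{E+1}=0$, set
$$G_e=\min\{C_{E-e+1},\ \gamma_e+G_{e+1}\},\qquad f'(S)=G_0(S)-(E+1)|S|/n.$$
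Define $f$ in the same way, except that $H_{h,J}=\emptyset$. Both functions are submodular, with values in $[-(E+1),E+1]$.

**The gap.** With probability $1-o(1)$, every block has size $(1\pm p)n/E$ and every $p$-random set has size at most $2pn$. Assume this holds.

For $f'$, let $x_e=\min\{1,E|S\cap V_e|/n\}$. By (9), $\gamma_e(S)\ge\max\{x_e,x_{e+1}\}$. Therefore
$$\sum_{e=0}^E\gamma_e(S)\ge\sum_{e=0}^E\Big[\frac eEx_e+\Big(1-\frac eE\Big)x_{e+1}\Big]=\frac{E+1}E\sum_{e=1}^Ex_e\ge(E+1)\Big(\frac{|S|}n-p\Big).$$
Downward induction gives $G_e\ge\sum_{i\ge e}\gamma_i-p(E-e+1)^2$. Hence $\min f'\ge-o(1)$.

For $f$, let $S^\star$ be $V_{h+1}\cup\dots\cup V_E$ with all the $p$-random sets removed. Then $\gamma_e(S^\star)\le Jp$ for $e\le h$, and each of the other $h$ gadgets is at most 1. Also $|S^\star|/n\ge1/2-O(EJp)$. Hence
$$f(S^\star)\le h-\frac{E+1}2+o(1)=-\frac12+o(1).$$

**Auxiliary Lemma 2.** *Fix $e<h$, the blocks $V_1,\dots,V_e$, and a set $S$. Let $k=E-e$, $u=|S\setminus(V_1\cup\dots\cup V_e)|$ and $\bar w=\sum_{j=1}^Jw_j$. Except with probability $2E\exp(-n^{3/8}/2)$ over the remaining blocks, both $f$ and $f'$ have*
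$$G_{e+1}(S)=\min\{C_k,\ w_0u+k\bar w|S|\}.\tag{11}$$

*Proof.* First observe that if $\gamma_i(S)\ge1-pk$ for all $i>e$, then $G_{e+1}(S)=C_k$. Indeed, downward induction gives $G_i(S)\ge(E-i+1)(1-pk)$ for all $i>e$.

*Case $u>c_1$.* For each $i>e$, the mean of $|S\cap V_i|$ is $u/k\ge pc_1$. By Chernoff's bound and (9), $\gamma_i(S)=1$ except with probability $e^{-\sqrt n/4}$. If this holds for all $i>e$, then $G_{e+1}(S)=C_k$. This agrees with (11), because $w_0u\ge2/p\ge k$.

*Case $u\le c_1$.* For $i>e$ we have $|S\setminus H_{i,1}|\le u\le c_1$, so the first term of $M_i(S)$ is $w_1|S|$. If $|S|\le c_2$, then $M_i(S)=\bar w|S|$. If $|S|>c_2$, that first term is at least 1. In either case
$$\gamma_i(S)=\min\{1,q_i\},\qquad q_i=w_0|S\cap V_i|+\bar w|S|.$$

By Hoeffding's inequality, $|S\cap V_i|$ is within $\sqrt n/2$ of $u/k$, except with probability $2e^{-n/(2c_1)}\le2\exp(-n^{3/8}/2)$. If this holds for all $i>e$, the $q_i$ differ from one another by at most $w_0\sqrt n=p$.

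If $\max_iq_i\le1-p(k-1)$, then no inner truncation changes a value, so $G_{e+1}(S)=\min\{C_k,\sum_iq_i\}$. Otherwise every $q_i$ exceeds $1-pk$, and both sides of this identity equal $C_k$. Since $\sum_iq_i=w_0u+k\bar w|S|$, this proves (11). ∎

**Substitute answers.** Index $h(J-1)$ rounds lexicographically by pairs $(e,j)$, with $0\le e<h$ and $2\le j\le J$. In round $(e,j)$:

- compute $\gamma_0,\dots,\gamma_{e-1}$ exactly;
- compute $\gamma_e$ by (10) if $j<J$, and exactly if $j=J$;
- compute $G_{e+1}$ by (11).

By induction, the queries in round $(e,j)$ depend only on $V_1,\dots,V_e$ and on the $p$-random sets with earlier indices. Conditional on these, the remaining elements have independent uniform labels in $\{e+1,\dots,E\}$, and $H_{e,j}$ is $p$-random if $j<J$.

Both auxiliary lemmas therefore apply to each query. A union bound over $\exp(n^{1/3})+1$ queries shows that all substitute answers equal both $f$ and $f'$, with probability $1-o(1)$.

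An algorithm with fewer than $h(J-1)$ rounds thus has error at least $1/2-o(1)$ on $f$, with probability $1-o(1)$. On the $[0,1]$-valued function $\frac12+\frac f{2(E+1)}$, its error exceeds $\frac1{6(E+1)}\ge\varepsilon$. Finally,
$$h(J-1)=\Omega\!\left(\frac1\varepsilon\cdot\frac{\ln n}{\ln(\varepsilon^{-1}\ln n)}\right).\qquad∎$$
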